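\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Mix}{\operatorname{Mix}}

\title{The Minimax Complexity of Compressed Decentralized\\ Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
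We determine, up to a universal constant, the worst-case number of iterations that $n$ agents need to reach an $\eps$-stationary and consensual point of a smooth nonconvex function. In one iteration, each agent computes one stochastic gradient and sends one compressed vector to its neighbors. The answer is
\[
\frac{L\Delta}{\eps^2}\left(\frac{\sigma^2}{n\eps^2}+\frac{\ell}{\omega}\ln\Big(2+\frac{\omega\sigma^2}{\ell^2\eps^2}\Big)\right),\qquad \ell=\min\Big\{n,\frac1{\sqrt{1-\rho}}\Big\},
\]
where $1-\rho\le 1/2$ is the spectral gap and $\omega$ is the contraction factor of the compressor. A momentum method attains this bound on every connected graph, with every contractive compressor, and under arbitrary data heterogeneity, apart from a one-time cost that is logarithmic in the initial local gradients. Its AMSGrad and Adam variants need no bound on the gradients. The matching lower bound holds for all randomized algorithms. It shows that the logarithm is necessary even when messages are not compressed.
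\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:model}
\min_{x\in\RR^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)].
\end{equation}
The $n\ge2$ agents are the vertices of a connected undirected graph $\cG$. Agent $i$ can sample gradients of $F_i$ only, and it can send only compressed vectors to its neighbors. No relation among the distributions $\mathcal D_i$ is assumed. All agents start at the origin.

\begin{assumption}\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.
\end{assumption}

\subsection{Motivation and challenges}

\citet{liu2025} introduced two compressed decentralized methods for \eqref{eq:model}: the adaptive method DAMSCo, which assumes bounded gradients, and the heavy-ball method DaSHCo. Their main theorems give a leading term of order $1/\sqrt{nT}$ after $T$ iterations. That term is optimal, but their bounds make it dominant only after at least order $n^3$ iterations. This delay is called the transient time. Let $1-\rho$ be the spectral gap of the network and $\omega$ the contraction factor of the compressor. The best transient time we know of for contractive compressors is $n^3\omega^{-4}(1-\rho)^{-4}$, due to \citet{alghunaim2026}. Without compression, the known upper and lower bounds differ by logarithmic factors \citep{lu2021,yuan2022}.

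An exact answer has to overcome three difficulties. Accelerated gossip amplifies compression errors, and the existing remedy costs an extra factor $\ln\frac1{1-\rho}$ \citep{yang2026}. The noise of one agent has $n$ times the variance of the network average, and mixing it away in the usual manner costs a factor $\ln n$. Finally, the lower bounds in terms of the spectral gap treat noise and communication on separate instances, so they cannot show whether such a factor is necessary.

\subsection{Our contributions}

Let $\sigma^2$ be the variance of the stochastic gradients, and define
\begin{equation}\label{eq:Tstar}
\ell:=\min\Big\{n,\frac1{\sqrt{1-\rho}}\Big\},\qquad
\Lambda:=2+\frac{\omega\sigma^2}{\ell^2\eps^2},\qquad
T^\star:=\frac{L\Delta}{\eps^2}\Big(\frac{\sigma^2}{n\eps^2}+\frac{\ell}{\omega}\ln\Lambda\Big).
\end{equation}

First, we give a single-loop compressed gossip scheme that reduces its error by a constant factor in $O(\ell/\omega)$ rounds, with no logarithmic overhead (Theorem~\ref{thm:mix}). On every graph, it reduces the variance of independent noise by a further factor of order $\ell$.

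Second, we use this scheme in a momentum method, TraMCo, which reaches accuracy $\eps$ in $O(T^\star)$ iterations plus a logarithmic warm-up (Theorem~\ref{thm:upper}). The assumptions are those of DaSHCo. The transient time is $O(n\ell^2\omega^{-2}\ln^2(2+n/\ell))$. The analysis also covers AMSGrad and Adam updates, for every $\beta_2$ and without bounded gradients.

Third, we prove that every randomized algorithm needs $\Omega(T^\star)$ iterations in the worst case, for all $n$, $\omega$, $\sigma$ and all $\rho\ge1/2$ (Theorem~\ref{thm:lower}). To our knowledge, the exact order was previously unknown even for $\omega=1$.

Table~\ref{tab} summarizes the comparison, and Appendix~\ref{app:comp} gives details.

\begin{table}[h]
\centering\small
\begin{tabular}{lccccl}
\toprule
Method & CMP & AG & Noise-free factor & Transient time & Extra condition\\
\midrule
DAMSCo & yes & yes & -- & at least $n^3$ & bounded gradients, $\eta\le\frac1{15}$\\
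DaSHCo & yes & no & -- & at least $n^3$ & $\eta\le\frac1{15}$\\
MoTEF & yes & no & $\omega^{-1}(1-\rho)^{-3}$ & $n^3\omega^{-4}(1-\rho)^{-10}$ & symmetric $W$\\
CED-EF & yes & no & $\omega^{-1}(1-\rho)^{-2}$ & $n^3\omega^{-4}(1-\rho)^{-4}$ & symmetric $W$\\
DeTAG, MG-DSGD & no & no & $\widetilde O((1-\rho)^{-1/2})$ & $\widetilde O(n(1-\rho)^{-1})$ & exact messages\\
TraMCo (this paper) & yes & yes & $\ell/\omega$ & $n\ell^2\omega^{-2}\ln^2(2+n/\ell)$ & none\\
\midrule
Lower bound (this paper) & yes & & $\ell/\omega$ & $n\ell^2\omega^{-2}\ln^2(2+n/\ell)$ & $\rho\ge\frac12$\\
\bottomrule
\end{tabular}
\caption{Orders of the proved bounds. CMP stands for compressed communication and AG for adaptive updates. The noise-free factor multiplies $L\Delta/\eps^2$ when $\sigma=0$. Here $\omega=1-\eta^2$ and $\ell\le(1-\rho)^{-1/2}$. Initialization terms are omitted, and transient times omit $L,\Delta,\sigma$.}
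\label{tab}
\end{table}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $J=\one\one^\top/n$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. The product $\circ$, and quotients, roots and maxima of vectors, are entrywise. A capital letter collects the agents' vectors as columns, as in $X=[x_1,\dots,x_n]$. With $\bar x=X\one/n$ and $X_\perp=X(I-J)$, we measure accuracy by
\[
\Err(X):=\|\nabla f(\bar x)\|^2+\frac{L^2}{n}\|X_\perp\|^2 .
\]
This is the criterion of \citet{liu2025}, with a factor $L^2$ that gives both terms the same units. We put $\zeta^2:=\frac1n\sum_i\|\nabla f_i(0)\|^2$. The symbols $O,\Omega,\Theta$ in our results hide universal constants, unless we say otherwise.

\section{Related Work}

\subsection{Decentralized Nonadaptive Stochastic Gradient Methods}

Gradient tracking \citep{dilorenzo2016,nedic2017} removes the bias caused by heterogeneous data. DeTAG \citep{lu2021} and MG-DSGD \citep{yuan2022} alternate gradient accumulation with several rounds of accelerated gossip \citep{liumorse2011}, and they are optimal up to logarithms. Our outer loop has the structure of DeTAG. NEOLITHIC \citep{huang2022} is the analogue for compressed communication with a server. Compressed methods on general graphs include BEER \citep{zhao2022}, CEDAS \citep{huangpu}, MoTEF \citep{islamov2024} and CED-EF \citep{alghunaim2026}.

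Choco-Gossip \citep{koloskova2019} compresses the difference between a local vector and its public copy, a device we also use. It gains a constant factor in $O(\omega^{-1}(1-\rho)^{-2})$ rounds. \citet{toghani2021} add momentum and obtain acceleration for very accurate compressors. The closest result to Theorem~\ref{thm:mix} is Ascent-gossip \citep{yang2026}, which repeats the compression inside each Chebyshev step and needs $O(\omega^{-1}(1-\rho)^{-1/2}\ln\frac{2}{1-\rho})$ rounds. That paper treats online convex learning and leaves stochastic optimization as future work.

\subsection{Decentralized Adaptive Stochastic Gradient Methods}

Decentralized versions of Adam \citep{kingma2015} and AMSGrad \citep{reddi2018} are studied by \citet{chen2023}. DAMSCo \citep{liu2025} adds compression, and LoDAdaC \citep{liu2026} further adds local steps. These analyses use a uniform bound on the gradients. Our treatment of an unbounded preconditioner uses a H\"older-type argument in the spirit of \citet{ward2020}.

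\subsection{Lower Bounds}

We use the chain function and soft projection of \citet{carmon2020}, and a variant of the smoothed Bernoulli oracle of \citet{arjevani2023}. Giving odd and even links to distant agents goes back to \citet{arjevani2015} and \citet{scaman2017}. With these tools, \citet{lu2021} and \citet{yuan2022} prove the bound \eqref{eq:Tstar} with $\omega=1$ and without the logarithm, for zero-respecting algorithms. \citet{huang2022} obtain the factor $1/\omega$ in the server model from compressors with shared randomness. The product $\omega^{-1}(1-\rho)^{-1/2}$ appears in lower bounds on online regret; see \citet{yang2026} and the references there.

The closest antecedent of our logarithmic term is the work of \citet{tyurin2024}, whose lower bound combines gradient noise with travel times in a graph. Their bounds, and those of \citet{tyurin2026} for limited bandwidth, are tight up to logarithmic factors.

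\section{Decentralized Stochastic Methods with Compressed Communication}

The following conditions on the network, the compressor and the samples are the ones used for DaSHCo.

\begin{assumption}\label{ass:W}
The matrix $W$ is nonnegative and doubly stochastic, $W_{ij}=0$ for distinct nonadjacent $i,j$, and $\rho:=\|W-J\|_2<1$.
\end{assumption}

\begin{assumption}\label{ass:Q}
There is $\eta\in[0,1)$ such that, conditionally on everything that precedes a communication round, $\E\|x-\cQ[x]\|^2\le\eta^2\|x\|^2$ for each input $x$ of that round. We put $\omega:=1-\eta^2$.
\end{assumption}

\begin{assumption}\label{ass:g}
The samples are independent of one another and of the past. For all $i$ and $x$, $\E\nabla F_i(x,\xi_i)=\nabla f_i(x)$ and $\E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

In one \emph{iteration}, each agent first evaluates one stochastic gradient at a point of its choice. It then chooses a vector, possibly zero, whose compression is seen by itself and its neighbors. Thus a mini-batch of size $b$ costs $b$ iterations, and $R$ gossip rounds cost $R$ iterations.

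\subsection{Accelerated Compressed Gossip}

Fix any spanning tree of $\cG$. Let $\cL_{\rm tr}$ be its Laplacian and $D$ its diagonal matrix of degrees. Define
\begin{equation}\label{eq:par}
\begin{gathered}
\cL_W=I-\frac{W+W^\top}{2},\qquad A=\frac14D^{-1}(\cL_W+\cL_{\rm tr}),\qquad \mu_i=\frac{D_{ii}}{2n-2},\\
s=\frac1{4\ell},\qquad \gamma=\frac{\omega}{24},\qquad \tau=\frac5{\gamma s}=\frac{480\,\ell}{\omega}.
\end{gathered}
\end{equation}
The off-diagonal entries of $A$ are supported on the edges of $\cG$. The weights satisfy $\sum_i\mu_i=1$ and $\mu_i\ge\frac1{2n}$.

Algorithm~\ref{alg:mix} receives private vectors $x_i$, public copies $\hat x_i$ known to the neighbors, and increments $z_i$. It adds the weighted mean of the increments to the weighted mean of the $x_i$ and drives the agents to consensus. The increment enters through the initial velocity $v_i^0$ and is absorbed gradually. This suppresses its components along the large eigenvalues of $A$. The tree ensures that $A$ has few small eigenvalues.

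\begin{algorithm}[h]
\caption{$\Mix_R(X,\hat X;Z)$}\label{alg:mix}
\DontPrintSemicolon
set $x_i^0=x_i$, $\hat x_i^0=\hat x_i$ and $v_i^0=s\,z_i/\big(1-(1-\gamma s)^R\big)$ for all $i$\;
\For{$t=0,\dots,R-1$, at every agent $i$}{
$a_i^t=\sum_jA_{ij}\hat x_j^t$\;
$x_i^{t+1}=x_i^t+\gamma(v_i^t-a_i^t)$ and $v_i^{t+1}=v_i^t-\gamma(sv_i^t+a_i^t)$\;
send $q_i^t=\cQ[x_i^{t+1}-\hat x_i^t]$; agent $i$ and its neighbors set $\hat x_i^{t+1}=\hat x_i^t+q_i^t$\;
}
\Return $(X^R,\hat X^R)$\;
\end{algorithm}

\subsection{Compressed Decentralized Heavy-ball and Adaptive Methods}

Algorithm~\ref{alg:main} calls $\Mix$ twice per stage, once to track the gradient and once to move the models. The factor $1/(n\mu_i)$ in Line 3 turns the $\mu$-weighted mean into the uniform mean required by \eqref{eq:model}.

\begin{algorithm}[h]
\caption{\textbf{Tra}cked \textbf{M}omentum with \textbf{Co}mpressed Communication (TraMCo)}\label{alg:main}
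\DontPrintSemicolon
\textbf{Input:} $\alpha>0$, $\beta_1\in[0,1)$, and positive integers $K,b,R,R_0$. Put $R_k=R$ for $k\ge1$. Set $X^0,\hat X^0,Y^{-1},\hat Y^{-1},G^{-1},M^{-1}$ to zero.\;
\For{$k=0,\dots,K-1$, at every agent $i$}{
$g_i^k=\frac1{n\mu_i}\cdot\frac1b\sum_{r=1}^b\nabla F_i(x_i^k,\xi_i^{k,r})$\;
$(Y^k,\hat Y^k)=\Mix_{R_k}(Y^{k-1},\hat Y^{k-1};\,G^k-G^{k-1})$\;
$m_i^k=\beta_1m_i^{k-1}+(1-\beta_1)y_i^k$\;
choose $h_i^k\in(0,1]^d$ from the information available so far, and put $p_i^k=h_i^k\circ m_i^k$\;
$(X^{k+1},\hat X^{k+1})=\Mix_R(X^k,\hat X^k;\,-\alpha P^k)$\;
}
\Return $X^{\rm out}=X^k$ for a uniformly random $k\in\{0,\dots,K-1\}$\;
\end{algorithm}

The \emph{heavy-ball} variant takes $h_i^k=\one$. The \emph{AMSGrad} variant fixes $\beta_2\in[0,1)$ and $\delta>0$, starts from $\hat u_i^{-1}=u_i^{-1}=0$, and takes
\[
\hat u_i^k=\beta_2\hat u_i^{k-1}+(1-\beta_2)\,y_i^k\circ y_i^k,\qquad u_i^k=\max\{u_i^{k-1},\hat u_i^k\},\qquad h_i^k=\sqrt{\frac{\delta}{u_i^k+\delta}} .
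\]
The \emph{Adam} variant uses $u_i^k=\hat u_i^k$ instead. Every variant runs for $T=K(b+2R)+R_0-R$ iterations.

\section{Convergence Analysis}

This section states the results. The proofs are in Appendices~\ref{app:mix}--\ref{app:lower}.

\subsection{Convergence Results of Accelerated Compressed Gossip}

For $Z\in\RR^{d\times n}$, the weighted mean is $Z\mu$. Put
\[
\|Z\|_\mu^2=\sum_i\mu_i\|z_i\|^2,\qquad Z_\circ=Z-Z\mu\one^\top,\qquad \cE(X,\hat X)=\|X_\circ\|_\mu^2+\|X-\hat X\|_\mu^2 .
\]
The matrix $A$ is self-adjoint for the inner product $\sum_i\mu_iv_iv_i'$ on $\RR^n$. Let $\phi_0=\one,\phi_1,\dots,\phi_{n-1}$ be an orthonormal eigenbasis, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Define
\[
Z^{(j)}=\sum_i\mu_i\phi_j(i)z_i,\qquad \|Z\|_*^2=\|Z^{(0)}\|^2+\sum_{j\ge1}\frac{s^2}{\lambda_j}\|Z^{(j)}\|^2 .
\]

\begin{theorem}\label{thm:mix}
Let Assumptions~\ref{ass:W} and \ref{ass:Q} hold, let $R\ge\tau$, and let $(X',\hat X')=\Mix_R(X,\hat X;Z)$. Then $X'\mu=X\mu+Z\mu$, and, conditionally on the inputs,
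\begin{equation}\label{eq:mix}
\E\,\cE(X',\hat X')\le6e^{-R/\tau}\big(\cE(X,\hat X)+\|Z\|_*^2\big).
\end{equation}
The norm $\|\cdot\|_*$ has the following properties.
\begin{enumerate}
\item[(i)] $\|Z\|_*\le\|Z\|_\mu$ for every $Z$.
\item[(ii)] If the vectors $n\mu_iz_i$ are independent, have mean zero, and have second moments at most $\nu$, then $\E\|Z\|_*^2\le6\nu/\ell$.
\end{enumerate}
\end{theorem}

\begin{remark}[Average consensus]
The proof of \eqref{eq:mix} uses only that $A$ is self-adjoint, that $A\one=0$, and that its other eigenvalues lie in $[s^2,1]$. It therefore also applies to uniform weights with $A=\cL_W/2$, $s^2=(1-\rho)/2$, $\tau=5/(\gamma s)$ and $Z=0$. This solves average consensus to relative accuracy $\eps$ in $O(\omega^{-1}(1-\rho)^{-1/2}\ln(2/\eps))$ rounds, without a spanning tree.
\end{remark}

\subsection{Convergence Results of TraMCo}

\begin{theorem}\label{thm:general}
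Let Assumptions~\ref{ass:f}--\ref{ass:g} hold. Run Algorithm~\ref{alg:main} with
\[
\alpha\le\frac{1-\beta_1}{16L},\qquad R\ge3\tau,\qquad R_0=R+\Big\lceil\tau\ln\Big(1+\frac{\zeta^2}{L\Delta}\Big)\Big\rceil .
\]
Put
\[
\theta=6e^{-R/\tau},\qquad \varsigma^2=\frac{\sigma^2}{b}\Big(\frac1n+\frac{72\theta}{\ell}\Big),\qquad \Gamma=\frac{3\Delta}{\alpha}+2K\varsigma^2 .
\]
\begin{enumerate}
\item[(i)] If all entries of all $h_i^k$ are at least $\underline h>0$, then $\E\Err(X^{\rm out})\le2\Gamma/(\underline hK)$.
\item[(ii)] The AMSGrad and Adam variants satisfy $\E\sqrt{\Err(X^{\rm out})}\le2\sqrt{\Gamma/K}\,\big(1+2\sqrt{\Gamma/\delta}\big)$.
\end{enumerate}
\end{theorem}

A suitable choice of parameters gives the main upper bound.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:g} hold and let $0<\eps^2\le L\Delta$. Take $R_0$ as above and
\[
\alpha=\frac{1-\beta_1}{16L},\qquad K=\Big\lceil\frac{12\Delta}{\alpha\eps^2}\Big\rceil,\qquad b=\Big\lceil\tau+\frac{16\sigma^2}{n\eps^2}\Big\rceil,\qquad R=\lceil\tau\ln(16\Lambda)\rceil .
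\]
Then the number of iterations of Algorithm~\ref{alg:main} is
\begin{equation}\label{eq:upper}
T=O\left(\frac{T^\star}{1-\beta_1}+\frac\ell\omega\ln\Big(1+\frac{\zeta^2}{L\Delta}\Big)\right).
\end{equation}
The heavy-ball variant satisfies $\E\Err(X^{\rm out})\le\eps^2$. The AMSGrad and Adam variants satisfy
\[
\E\sqrt{\Err(X^{\rm out})}\le\sqrt2\,\eps\left(1+20\sqrt{\frac{L\Delta}{(1-\beta_1)\delta}}\right).
\]
\end{theorem}

The second term in \eqref{eq:upper} is the only place where the size of the local gradients appears. It is $O(T^\star)$ whenever $\zeta^2\le L\Delta\exp(L\Delta/\eps^2)$.

\begin{remark}[Linear speed up and topology independence]\label{rem:ls}
Take, say, $\beta_1\le0.9$, and put $z=\omega\sigma^2/(n\ell\eps^2)$. Then $\ln\Lambda=\ln(2+zn/\ell)\le\ln(2+n/\ell)+z$. Hence, once the budget $T$ exceeds a constant multiple of the warm-up, the heavy-ball variant achieves
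\[
\E\Err(X^{\rm out})=O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta\,\ell\ln(2+n/\ell)}{\omega T}\right).
\]
(If the right side exceeds $L\Delta$, the starting point already satisfies the bound.) Linear speed up holds for
\[
T=\Omega\left(\frac{L\Delta}{\sigma^2}\cdot\frac{n\ell^2\ln^2(2+n/\ell)}{\omega^2}\right).
\]
The learning rate $\alpha$ is independent of the graph, the compressor and $T$.
\end{remark}

\begin{remark}[Adaptive updates]
For $\beta_1\le0.9$ and $\delta\ge L\Delta$, the adaptive variants reach $\E\sqrt{\Err}=O(\eps)$ within the budget \eqref{eq:upper}. The lower bound below is stated for this same criterion. A mean-square guarantee is also available. If the entries of $u_i^k$ are capped at any level $B_\infty^2$, Theorem~\ref{thm:general}(i) gives $\E\Err(X^{\rm out})\le\eps^2\sqrt{1+B_\infty^2/\delta}$, whether or not the gradients are bounded.
\end{remark}

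\subsection{A Matching Lower Bound}

An \emph{algorithm} is any collection of measurable rules by which each agent chooses its query points, the vectors it compresses, and its output $x_i^{\rm out}$. The rules may use the stochastic gradients and messages that the agent has seen, and a random seed shared by all agents. They may depend on the graph, on the law of the compressor, and on all problem parameters.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $n\ge2$, $\rho\in[\frac12,1)$, $\eta\in[0,1)$, $\sigma\ge0$, $L,\Delta>0$ and $0<\eps^2\le cL\Delta$. Then there are a dimension $d$, a graph, a matrix $W$ and a compressor satisfying Assumptions~\ref{ass:W} and \ref{ass:Q}, such that every algorithm with $T\le cT^\star$ iterations has
\[
\E\sqrt{\Err(X^{\rm out})}>\eps
\]
on some instance that satisfies Assumptions~\ref{ass:f} and \ref{ass:g} and $\zeta^2\le L\Delta$. In particular, $\E\Err(X^{\rm out})>\eps^2$.
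\end{theorem}

\begin{remark}[The logarithm is necessary]
For $\rho=\frac12$, $\eta=0$ and $\sigma^2=n\eps^2$, the complexity is $\Theta(L\Delta\eps^{-2}\ln n)$. The bounds of \citet{lu2021} and \citet{yuan2022} are of order $L\Delta\eps^{-2}$ at these parameters. The transient time in Remark~\ref{rem:ls} is also optimal. Indeed, the ratio of the second term of $T^\star$ to the first is $\ln(2+zn/\ell)/z$, and this is $O(1)$ only if $z=\Omega(\ln(2+n/\ell))$.
\end{remark}

\section{Conclusion}

For $\rho\ge1/2$ and small $\eps^2/(L\Delta)$, the minimax iteration complexity of problem \eqref{eq:model} under contractive compression is $\Theta(T^\star)$, provided that the initial local gradients are not exponentially large in $L\Delta/\eps^2$. Both heavy-ball and adaptive updates attain it.

The lower bound is a worst case over graphs and compressors. Its compressor uses randomness shared by the agents, and a particular graph or compressor may allow faster methods. We have not shown that the warm-up term is necessary. TraMCo uses mini-batches, whose cost is fully counted, and it needs a spanning tree and estimates of the problem parameters. We have not optimized the constants or run experiments.

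\appendix

\section{Convergence Rate Results of Algorithm~\ref{alg:mix}}\label{app:mix}

We first bound the spectrum of $A$. Estimates of the form $\lambda_j=\Omega(j^2/n^2)$ are known for random walks on regular graphs \citep{lyons2018}. The tree weights give such an estimate on every graph.

\begin{lemma}\label{lem:spec}
For $j\ge1$ we have $s^2\le\lambda_j\le1$. Moreover, $1+\sum_{j\ge1}s^2/\lambda_j\le3n/\ell$.
\end{lemma}

\begin{proof}
The Rayleigh quotient of $A$ is $v^\top(\cL_W+\cL_{\rm tr})v/(4v^\top Dv)$. Since $0\preceq\cL_W\preceq2I\preceq2D$ and $0\preceq\cL_{\rm tr}\preceq2D$, it lies in $[0,1]$.

Suppose $\mu^\top v=0$, and put $w=(I-J)v$. Since $w-v$ is a multiple of $\one$, we have $v^\top Dv\le w^\top Dw$. Also,
\[
v^\top\cL_Wv=\|w\|^2-w^\top(W-J)w\ge(1-\rho)\|w\|^2 .
\]
Root the tree and write $i'$ for the parent of $i$. Summing over the non-root vertices gives
\[
w^\top Dw=\sum_i(w_i^2+w_{i'}^2)\le\sum_i\big(3w_i^2+2(w_i-w_{i'})^2\big)\le\frac3{1-\rho}\,v^\top(\cL_W+\cL_{\rm tr})v .
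\]
Hence $\lambda_1\ge(1-\rho)/12$.

A depth-first traversal of the tree is a closed walk of length $2n-2$. It uses each edge twice and visits vertex $i$ exactly $D_{ii}$ times. Reading any $v\in\RR^n$ along this walk gives a cyclic sequence $\tilde v$ with
\[
\|\tilde v\|^2=v^\top Dv,\qquad \sum_r(\tilde v_{r+1}-\tilde v_r)^2=2v^\top\cL_{\rm tr}v .
\]
The eigenvalues of this cyclic quadratic form, in increasing order from $j=0$, are $4\sin^2\frac{\pi\lceil j/2\rceil}{2n-2}\ge j^2/n^2$. The map $v\mapsto\tilde v$ is injective, so the Courant--Fischer theorem gives $\lambda_j\ge j^2/(8n^2)$.

The two bounds imply $\lambda_1\ge\frac1{16}\max\{1-\rho,n^{-2}\}=s^2$. Finally, since $\ell\le n$,
\[
1+\sum_{j\ge1}\frac{s^2}{\lambda_j}\le1+\int_0^\infty\min\Big\{1,\frac{n^2}{2\ell^2t^2}\Big\}\,dt=1+\frac{\sqrt2\,n}{\ell}\le\frac{3n}\ell .\qedhere
\]
\end{proof}

Fix a round $t$ and an index $j$. Write $x,v,\hat x$ for $(X^t)^{(j)},(V^t)^{(j)},(\hat X^t)^{(j)}$, and put $e=\hat x-x$ and $\lambda=\lambda_j$. A superscript $+$ denotes the value in round $t+1$. Because $A$ is self-adjoint,
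\begin{equation}\label{eq:mode}
x^+=x+\gamma(v-\lambda\hat x),\qquad v^+=v-\gamma(sv+\lambda\hat x).
\end{equation}
Define
\[
\cV_0=\frac{\|v\|^2}{s^2},\qquad
\cV_j=\|x\|^2+\frac{\|x-v\|^2}{1+s}+\frac{\|v\|^2}{\lambda}+\frac{\|v+sx\|^2}{(1+s)\lambda}\quad(j\ge1).
\]
For $j\ge1$, the inequalities $s^2\le\lambda\le1$ give
\begin{equation}\label{eq:equiv}
\|x\|^2\le\cV_j\le5\big(\|x\|^2+\|v\|^2/\lambda\big).
\end{equation}
The negative term in the next lemma is the one that absorbs the compression error.

\begin{lemma}\label{lem:lyap}
For every $j\ge0$,
\[
\cV_j^+\le\Big(1-\frac1\tau\Big)\cV_j-\frac1{4\gamma}\|x^+-x\|^2+6\gamma\|e\|^2 .
\]
\end{lemma}

\begin{proof}
For $j=0$, we have $\cV_0^+\le(1-\gamma s)\cV_0=(1-\frac1\tau)\cV_0-\frac{4\gamma}{5s}\|v\|^2$ and $\frac1{4\gamma}\|x^+-x\|^2=\frac\gamma4\|v\|^2$. The claim follows from $s\le1$.

Let $j\ge1$. By \eqref{eq:mode}, the four vectors $x$, $x-v$, $v$, $v+sx$ change by $\gamma$ times
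\[
v-\lambda\hat x,\qquad(1+s)v,\qquad-(sv+\lambda\hat x),\qquad-(1+s)\lambda\hat x,
\]
respectively. Expanding the squares gives $\cV_j^+=\cV_j+\gamma I_1+\gamma^2I_2$, where
\begin{align*}
I_1&=-2\Big(1+\frac s\lambda\Big)\|v\|^2-2(\lambda+s)\langle x,\hat x\rangle-4\langle v,e\rangle,\\
I_2&=\|v-\lambda\hat x\|^2+(1+s)\|v\|^2+\frac{\|sv+\lambda\hat x\|^2}{\lambda}+(1+s)\lambda\|\hat x\|^2\le6\big(\|v\|^2+\lambda\|\hat x\|^2\big).
\end{align*}
Use $-2\langle x,\hat x\rangle=\|e\|^2-\|x\|^2-\|\hat x\|^2$, $-4\langle v,e\rangle\le\|v\|^2+4\|e\|^2$ and $\lambda+s\le2$ to obtain
\[
I_1\le-s\big(\|x\|^2+\|v\|^2/\lambda\big)-\big(\|v\|^2+\lambda\|\hat x\|^2\big)+6\|e\|^2 .
\]
By \eqref{eq:equiv} and $6\gamma\le\frac12$,
\[
\cV_j^+\le\Big(1-\frac{\gamma s}5\Big)\cV_j-\frac\gamma2\big(\|v\|^2+\lambda\|\hat x\|^2\big)+6\gamma\|e\|^2 .
\]
It remains to note that $\|x^+-x\|^2\le2\gamma^2(\|v\|^2+\lambda\|\hat x\|^2)$.
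\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
We have $Z^{(0)}=Z\mu$, $\|Z\|_\mu^2=\sum_{j\ge0}\|Z^{(j)}\|^2$ and $\|Z_\circ\|_\mu^2=\sum_{j\ge1}\|Z^{(j)}\|^2$. The case $j=0$ of \eqref{eq:mode} gives
\[
X^R\mu-X^0\mu=\gamma\sum_{t<R}(1-\gamma s)^tV^0\mu=Z\mu .
\]

Put $E^t=\hat X^t-X^t$, and let $\E_t$ be the expectation over the compressions in round $t$. Assumption~\ref{ass:Q} and convexity of the squared norm give
\[
\E_t\|E^{t+1}\|_\mu^2\le\eta^2\|X^{t+1}-X^t-E^t\|_\mu^2\le\eta\|E^t\|_\mu^2+\frac{\eta^2}{1-\eta}\|X^{t+1}-X^t\|_\mu^2 .
\]
Since $1-\eta\ge\omega/2=12\gamma$, the right side is at most $(1-12\gamma)\|E^t\|_\mu^2+\frac1{12\gamma}\|X^{t+1}-X^t\|_\mu^2$. Add this to the sum of Lemma~\ref{lem:lyap} over $j$. Because $6\gamma\ge1/\tau$, the quantity $\cV^t:=\sum_j\cV_j^t+\|E^t\|_\mu^2$ satisfies
\[
\E_t\cV^{t+1}\le(1-1/\tau)\cV^t .
\]
By \eqref{eq:equiv}, $\cE(X^R,\hat X^R)\le\cV^R$. Since $(1-\gamma s)^R\le e^{-5}$, \eqref{eq:equiv} also gives
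\[
\cV^0\le5\,\cE(X,\hat X)+5(1-e^{-5})^{-2}\|Z\|_*^2\le6\big(\cE(X,\hat X)+\|Z\|_*^2\big).
\]
This proves \eqref{eq:mix}.

Property (i) follows from $s^2\le\lambda_j$. In the setting of (ii), independence and $\mu_i\ge\frac1{2n}$ give
\[
\E\|Z^{(j)}\|^2\le\frac\nu{n^2}\sum_i\phi_j(i)^2\le\frac{2\nu}n\sum_i\mu_i\phi_j(i)^2=\frac{2\nu}n .
\]
Lemma~\ref{lem:spec} now yields $\E\|Z\|_*^2\le6\nu/\ell$.
\end{proof}

\section{Convergence Rate Results of Algorithm~\ref{alg:main}}\label{app:main}

We work under the hypotheses of Theorem~\ref{thm:general}, so $\theta\le6e^{-3}<\frac12$. Sums over $k$ run from $0$ to $K-1$ unless indicated. Put $\nu=\sigma^2/b$, $\tilde x^k=X^k\mu$, $\nabla_k=\nabla f(\tilde x^k)$, and
\[
e_k^x=\E\,\cE(X^k,\hat X^k),\qquad e_k^y=\E\,\cE(Y^k,\hat Y^k),\qquad\cP=\sum_k\E\|P^k\|_\mu^2 .
\]
All iterates have finite second moments, by induction on $k$. The mean identity in Theorem~\ref{thm:mix} gives
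\begin{equation}\label{eq:means}
\tilde x^{k+1}=\tilde x^k-\alpha P^k\mu,\qquad Y^k\mu=G^k\mu=\frac1{nb}\sum_{i,r}\nabla F_i(x_i^k,\xi_i^{k,r}).
\end{equation}
In particular, $\|\tilde x^{k+1}-\tilde x^k\|\le\alpha\|P^k\|_\mu$. The next three lemmas bound the consensus, tracking and momentum errors in terms of $\cP$.

\begin{lemma}\label{lem:x}
We have $\sum_{k=0}^Ke_k^x\le\alpha^2\cP$ and $\sum_k\E\|X^{k+1}-X^k\|_\mu^2\le5\alpha^2\cP$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:mix} gives $e_{k+1}^x\le\frac12(e_k^x+\alpha^2\E\|P^k\|_\mu^2)$, and $e_0^x=0$. Summation proves the first claim. Splitting $X^{k+1}-X^k$ into its weighted mean and the remainder gives
\[
\E\|X^{k+1}-X^k\|_\mu^2\le\alpha^2\E\|P^k\|_\mu^2+2e_{k+1}^x+2e_k^x,
\]
which proves the second.
\end{proof}

\begin{lemma}\label{lem:y}
The random variable $\mathsf Y:=\sum_k\|Y^k-\nabla_k\one^\top\|_\mu^2$ satisfies $\E\mathsf Y\le2L\Delta+62L^2\alpha^2\cP+K\varsigma^2$.
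\end{lemma}

\begin{proof}
Write $G^k=\Pi^k+\Xi^k$, where $\Pi^k$ has columns $\nabla f_i(x_i^k)/(n\mu_i)$. Since $1/(n\mu_i)\le2$,
\[
\|\Pi^k-\Pi^{k-1}\|_\mu^2\le4L^2\|X^k-X^{k-1}\|_\mu^2,\qquad\|\Pi^0\|_\mu^2\le2\zeta^2 .
\]
Theorem~\ref{thm:mix}(ii), applied conditionally on the past, gives $\E\|\Xi^k\|_*^2\le6\nu/\ell$. For $k\ge1$, split $G^k-G^{k-1}$ into the three terms $\Pi^k-\Pi^{k-1}$, $\Xi^k$ and $-\Xi^{k-1}$. Then \eqref{eq:mix} gives
\[
e_k^y\le\theta\Big(e_{k-1}^y+12L^2\E\|X^k-X^{k-1}\|_\mu^2+\frac{36\nu}\ell\Big).
\]
The matrix $\Pi^0$ is deterministic and $\Xi^0$ has mean zero, so the choice of $R_0$ gives
\[
e_0^y\le\frac{\theta L\Delta}{L\Delta+\zeta^2}\Big(2\zeta^2+\frac{6\nu}\ell\Big)\le L\Delta+\frac{6\theta\nu}\ell .
\]
Sum these inequalities and use $\theta\le\frac12$ and Lemma~\ref{lem:x}. This yields
\[
\sum_ke_k^y\le2L\Delta+60L^2\alpha^2\cP+\frac{72K\theta\nu}\ell .
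\]
By \eqref{eq:means} and Assumption~\ref{ass:g},
\[
\E\|Y^k\mu-\nabla_k\|^2\le\frac\nu n+\frac{L^2}n\sum_i\E\|x_i^k-\tilde x^k\|^2\le\frac\nu n+2L^2e_k^x .
\]
The claim follows from $\|Y^k-\nabla_k\one^\top\|_\mu^2=\|Y^k_\circ\|_\mu^2+\|Y^k\mu-\nabla_k\|^2$ and Lemma~\ref{lem:x}.
\end{proof}

\begin{lemma}\label{lem:m}
We have $\mathcal M:=\sum_k\E\|M^k-\nabla_k\one^\top\|_\mu^2\le\frac{\Delta}{4\alpha}+\frac12\cP+2K\varsigma^2$.
\end{lemma}

\begin{proof}
Put $\nabla_{-1}=\nabla_0$. Then
\[
m_i^k-\nabla_k=\beta_1(m_i^{k-1}-\nabla_{k-1})+(1-\beta_1)\Big[y_i^k-\nabla_k+\frac{\beta_1}{1-\beta_1}(\nabla_{k-1}-\nabla_k)\Big].
\]
Smoothness gives $\|m_i^{-1}-\nabla_{-1}\|^2=\|\nabla f(0)\|^2\le2L\Delta$, and $\|\nabla_k-\nabla_{k-1}\|\le L\alpha\|P^{k-1}\|_\mu$ for $k\ge1$. Apply convexity of the squared norm, sum over $k$, and divide by $1-\beta_1$. With Lemma~\ref{lem:y}, we obtain
\[
\mathcal M\le\frac{2\beta_1L\Delta}{1-\beta_1}+2\E\mathsf Y+\frac{2\beta_1^2L^2\alpha^2}{(1-\beta_1)^2}\cP\le\frac{4L\Delta}{1-\beta_1}+\frac{124L^2\alpha^2}{(1-\beta_1)^2}\cP+2K\varsigma^2 .
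\]
Now use $L\alpha\le(1-\beta_1)/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $h\in(0,1]^d$, write $\|v\|_h^2=\langle v,h\circ v\rangle$. For all vectors $g$ and $m$,
\[
2\langle g,h\circ m\rangle=\|g\|_h^2+\|m\|_h^2-\|m-g\|_h^2\ge\|g\|_h^2+\|h\circ m\|^2-\|m-g\|^2 .
\]
Therefore smoothness and \eqref{eq:means} give
\[
f(\tilde x^{k+1})\le f(\tilde x^k)-\frac\alpha2\Big(\sum_i\mu_i\|\nabla_k\|_{h_i^k}^2+(1-L\alpha)\|P^k\|_\mu^2-\|M^k-\nabla_k\one^\top\|_\mu^2\Big).
\]
Let $\mathsf D=\sum_k\sum_i\mu_i\|\nabla_k\|_{h_i^k}^2$. Sum over $k$, take expectations, and use Lemma~\ref{lem:m} and $L\alpha\le\frac1{16}$. The result is
\begin{equation}\label{eq:master}
\E\mathsf D+\tfrac7{16}\cP\le\Gamma .
\end{equation}
Next, $\|\bar x^k-\tilde x^k\|^2+\frac1n\|X_\perp^k\|^2=\frac1n\sum_i\|x_i^k-\tilde x^k\|^2\le2\|X_\circ^k\|_\mu^2$. Put $\mathsf S=\sum_k\|\nabla_k\|^2$ and $\mathsf C=4L^2\sum_k\|X_\circ^k\|_\mu^2$. Smoothness and Lemma~\ref{lem:x} give
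\begin{equation}\label{eq:err}
\sum_k\Err(X^k)\le2\mathsf S+\mathsf C,\qquad\E\mathsf C\le4L^2\alpha^2\cP\le\frac{\cP}{64}.
\end{equation}

(i) Here $\mathsf S\le\mathsf D/\underline h$ and $\underline h\le1$, so the claim follows from \eqref{eq:master} and \eqref{eq:err}.

(ii) Every entry of every $u_i^k$ is at most $U_i:=\sum_k\|y_i^k\|^2$, and $\sum_i\mu_iU_i\le2\mathsf S+2\mathsf Y$. By Jensen's inequality,
\[
\mathsf D\ge\mathsf S\sum_i\mu_i\Big(1+\frac{U_i}\delta\Big)^{-1/2}\ge\mathsf S\Big(1+\frac{2\mathsf S+2\mathsf Y}\delta\Big)^{-1/2}.
\]
Thus $\mathsf S\le\mathsf D\sqrt{2/\delta}\,\sqrt{\mathsf S}+\mathsf D\sqrt{1+2\mathsf Y/\delta}$. Solving this quadratic inequality in $\sqrt{\mathsf S}$ gives
\[
\sqrt{\mathsf S}\le\mathsf D\sqrt{2/\delta}+\sqrt{\mathsf D}\,(1+2\mathsf Y/\delta)^{1/4}.
\]
Lemma~\ref{lem:y} and \eqref{eq:master} give $\E\mathsf Y\le\frac\Gamma2+\frac{\cP}4\le\frac32\Gamma$. By the Cauchy--Schwarz and Jensen inequalities,
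\[
\E\sqrt{\mathsf S}\le\Gamma\sqrt{2/\delta}+\sqrt\Gamma\,(1+3\Gamma/\delta)^{1/4}\le\sqrt\Gamma\Big(1+\tfrac52\sqrt{\Gamma/\delta}\Big).
\]
Finally, \eqref{eq:err} and $\E\mathsf C\le\Gamma/28$ give
\[
\E\sqrt{\Err(X^{\rm out})}\le\frac{\sqrt2\,\E\sqrt{\mathsf S}+\sqrt{\E\mathsf C}}{\sqrt K}\le2\sqrt{\Gamma/K}\,\big(1+2\sqrt{\Gamma/\delta}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\Lambda\ge2$, we have $R\ge3\tau$. Moreover $\theta\le6/(16\Lambda)$ and $b\ge480\ell/\omega$, so
\[
\varsigma^2\le\frac{\eps^2}{16}+\frac{72\cdot6}{480}\cdot\frac{\omega\sigma^2}{16\Lambda\ell^2}\le\frac{\eps^2}8 .
\]
Hence $\Gamma\le K\eps^2/2$. Since $\eps^2\le L\Delta$, we also have $K\le193L\Delta/((1-\beta_1)\eps^2)$, and so $\Gamma\le100L\Delta/(1-\beta_1)$. Both accuracy claims now follow from Theorem~\ref{thm:general}. The count \eqref{eq:upper} follows from $T=K(b+2R)+R_0-R$ and $b+2R=O(\sigma^2/(n\eps^2)+\tau\ln\Lambda)$.
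\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We construct a graph on which information spreads slowly and two instances on which progress requires $N$ successive discoveries. We then bound the probability that an agent learns of all $N$ discoveries in time. Symbols introduced here are local to this appendix.

\subsection{The graph and the compressor}

We use the existence of cubic expanders. There is $c_0>0$ such that, for every even $m\ge4$, some $3$-regular graph on $m$ vertices has second smallest Laplacian eigenvalue at least $c_0$. For large $m$ this follows from \citet{friedman2008}. For the finitely many remaining $m$, take any connected cubic graph.

\begin{lemma}\label{lem:graph}
There are universal constants $c_1,C_1>0$ such that, for all $n\ge2$ and $\rho\in[\frac12,1)$, some graph $\cG$ on $n$ vertices has a matrix $W$ satisfying Assumption~\ref{ass:W} with this $\rho$, and:
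\begin{enumerate}
\item[(a)] every ball of radius $r$ has at most $C_1\ell e^{C_1r/\ell}$ vertices;
\item[(b)] there are disjoint sets $S_0,S_1$, each of size at least $n/12$, at distance at least $c_1\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=\lceil\ell\rceil\le2\ell$. We first build a graph $\mathcal H$ with maximum degree at most $3$ and Laplacian gap $\Omega(\ell^{-2})$ that satisfies (a) and (b).

If $n<12a$, let $\mathcal H$ be the path. Its gap is at least $4/n^2$, and (a) holds because $n<24\ell$. The first and last $\lceil n/4\rceil$ vertices are at distance at least $n/4\ge\ell/4$, which gives (b).

If $n\ge12a$, let $m$ be the largest even integer not exceeding $n/(3a)$. Then $m\ge4$ and $m\ge n/(6a)$. Split the vertices into $m$ paths, called blocks, each with between $3a$ and $6a$ vertices. The vertices in positions $a,2a,3a$ of a block are its ports. Identify the blocks with the vertices of a cubic expander. For each expander edge, join a port of one block to a port of the other, using every port once.

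A shortest path takes at least $a$ steps between consecutive expander edges. So a ball of radius $r$ meets at most $3^{2+r/a}$ blocks and has at most $108\,\ell\,3^{r/\ell}$ vertices. This is (a). For (b), let $S_0$ consist of the first $\lceil a/2\rceil$ vertices of each block, and let $S_1$ consist of the vertices in positions greater than $a$. These sets are at distance at least $a/2$.

To bound the gap, take $v\in\RR^n$ and let $Q$ be the sum of $(v_i-v_j)^2$ over the edges of $\mathcal H$. Let $Q_B$ be the part of this sum inside block $B$, and let $w_B$ be the value of $v$ at the first vertex of $B$. By Cauchy--Schwarz, $(v_i-w_B)^2\le6aQ_B$ for $i\in B$. If the ports $i\in B$ and $j\in B'$ are joined, then
\[
(w_B-w_{B'})^2\le3\big(6aQ_B+(v_i-v_j)^2+6aQ_{B'}\big).
\]
The sum of these terms over all expander edges is at most $54aQ$. Hence $\sum_B(w_B-\bar w)^2\le54aQ/c_0$, where $\bar w$ is the mean of the $w_B$. It follows that
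\[
\sum_i(v_i-\bar w)^2\le72a^2Q+12a\sum_B(w_B-\bar w)^2=O(\ell^2)\,Q,
\]
so the gap is $\Omega(\ell^{-2})$.

In both cases, let $\cL_{\mathcal H}$ be the Laplacian of $\mathcal H$. The matrix $W_0=I-\cL_{\mathcal H}/6$ is nonnegative, doubly stochastic and positive semidefinite. For a universal integer $q$,
\[
\|W_0^q-J\|_2\le e^{-2/\ell^2}\le e^{-2(1-\rho)}\le\rho,
\]
where the last step uses $\rho\ge\frac12$. By continuity, some convex combination $W$ of $W_0^q$ and $I$ has $\|W-J\|_2=\rho$. Let $\cG$ join all pairs at distance at most $q$ in $\mathcal H$. This shortens distances by a factor of at most $q$, so (a) and (b) remain true with other universal constants.
\end{proof}

In iteration $t$, all agents use the compressor $\cQ[x]=\kappa^tx$, where $\kappa^1,\kappa^2,\dots$ are independent Bernoulli$(\omega)$ variables. Then $\E\|x-\cQ[x]\|^2=\eta^2\|x\|^2$.

\subsection{The two instances}

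Let $\Psi(t)=0$ for $t\le\frac12$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-r^2/2}dr$. For $y\in\RR^N$, with $y_0:=1$, put
\[
\varphi_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad H(y)=\sum_{j=1}^N\varphi_j(y).
\]
We use the following facts from \citet[Lemmas 1--3]{carmon2020}; see also \citet[Lemma 2]{arjevani2023}. The functions $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives. For all $y$ and $j$, $|\partial_jH(y)|\le23$. If $|y_N|<1$, then some $j$ has $|y_j|<1$ and $|\partial_jH(y)|>1$.

\emph{Instance I} is heterogeneous and has no noise. For $\iota\in\{0,1\}$ and $i\in S_\iota$, let
\[
H_i(y,\xi)=\frac n{|S_\iota|}\sum_{j\equiv\iota\ (\mathrm{mod}\ 2)}\varphi_j(y),
\]
and let $H_i=0$ for all other agents.

\emph{Instance II} is homogeneous and noisy. For $\xi\sim\text{Bernoulli}(p)$ and every $i$, let
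\[
H_i(y,\xi)=H(y)+\Big(\frac\xi p-1\Big)\sum_j\vartheta_j(y)\varphi_j(y),\qquad
\vartheta_j(y)=\Big[1-16\sum_{l\ge j}\big(|y_l|-\tfrac14\big)_+^2\Big]_+^2 .
\]
Each $\vartheta_j$ is continuously differentiable, takes values in $[0,1]$, and has $\|\nabla\vartheta_j\|\le16$. The gradient of $\vartheta_j\varphi_j$ vanishes unless $|y_{j-1}|>\frac12$ and $|y_l|<\frac12$ for all $l\ge j$. At most one $j$ meets this condition. Hence $\|\nabla\sum_j\vartheta_j\varphi_j\|$ is bounded by a universal constant.

In both instances, $\frac1n\sum_i\E H_i(\cdot,\xi)=H$. For $0\le k\le N$, define the open set
\[
O_k=\{y:\ |y_l|<\tfrac14\text{ for all }l>k\},
\]
and let $y_{\le k}$ be $y$ with its coordinates after the $k$-th set to zero. Call the triple $(i,\xi,k)$ \emph{successful} if $k<N$ and, in Instance I, $i\in S_{(k+1)\bmod2}$, or, in Instance II, $\xi=1$. Put $k'=k+1$ for a successful triple and $k'=k$ otherwise.

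On $O_k$, we have $\varphi_j=0$ for $j\ge k+2$ and $\vartheta_{k+1}=1$, while $\varphi_j$ and $\vartheta_j$ with $j\le k$ depend only on $y_{\le k}$. The coefficient of $\varphi_{k+1}$ in $H_i$ is zero there unless the triple is successful. Therefore
\begin{equation}\label{eq:local}
H_i(y,\xi)=H_i(y_{\le k'},\xi)\qquad\text{for }y\in O_k .
\end{equation}

We now hide the coordinates. Let $u_1,\dots,u_N\in\RR^{d_0}$ be unit vectors, and let $d=Nd_0$. For $w=(w_1,\dots,w_N)\in\RR^d$, put
\[
\psi_j=\sqrt{1+\|w_j\|^2/60^2},\qquad y_j(w)=\frac{\langle u_j,w_j\rangle}{\psi_j},\qquad
\hat F_i(w,\xi)=H_i(y(w),\xi)+\frac{\|w\|^2}{16}.
\]
Write $\hat f_i=\E\hat F_i(\cdot,\xi)$ and $\hat f=\frac1n\sum_i\hat f_i$.

\begin{lemma}\label{lem:hard}
There is a universal constant $C_2$ such that each $\hat f_i$ is $C_2$-smooth, $\|\nabla\hat f_i(0)\|\le C_2$, $\hat f(0)-\inf\hat f\le C_2N$, and the variance of $\nabla\hat F_i$ is at most $C_2^2(1/p-1)$. Moreover, $\|\nabla\hat f(w)\|\ge\frac15$ whenever $|y_N(w)|<1$.
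\end{lemma}

\begin{proof}
Differentiation gives
\[
\nabla_{w_j}y_j=\frac1{\psi_j}\Big(I-\frac{w_jw_j^\top}{60^2\psi_j^2}\Big)u_j .
\]
Since $\|w_j\|\le60\psi_j$, this vector has norm at most $1/\psi_j$, and a second differentiation gives $\|\nabla^2y_j\|_2\le\frac6{60}$. So $\varphi_j(y(w))$ has universally bounded value, gradient and Hessian, and it depends only on $w_{j-1}$ and $w_j$. Each $\hat f_i$ is the quadratic term plus a combination of these functions with coefficients in $[0,12]$. Terms of equal parity involve disjoint blocks of variables, which gives the smoothness bound. Only $\varphi_1$ contributes to the gradient at the origin. The bound on $\hat f(0)-\inf\hat f$ holds because the $\varphi_j$ are bounded. The variance bound follows from $\E(\xi/p-1)^2=1/p-1$ and the bound on $\nabla\sum_j\vartheta_j\varphi_j$.

If $|y_N|<1$, choose $j$ with $|y_j|<1$ and $|\partial_jH|>1$. We have $\nabla_{w_j}\hat f=\partial_jH\cdot\nabla_{w_j}y_j+w_j/8$. If $\psi_j\le2$, then
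\[
|\langle u_j,\nabla_{w_j}\hat f\rangle|\ge\frac{1-y_j^2/60^2}{\psi_j}-\frac{\psi_j|y_j|}8\ge\frac15 .
\]
If $\psi_j>2$, then $\|w_j\|>60\sqrt3$, and so $\|\nabla_{w_j}\hat f\|\ge60\sqrt3/8-23/2>1$.
\end{proof}

Finally, set
\[
\chi=\frac{30C_2\eps}L,\qquad F_i(x,\xi)=30\eps\chi\,\hat F_i(x/\chi,\xi),\qquad
N=\Big\lfloor\frac{L\Delta}{(30C_2\eps)^2}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{(30C_2\eps)^2}.
\]
If $c$ is small enough, then $N\ge2$ and $N=\Theta(L\Delta/\eps^2)$. By Lemma~\ref{lem:hard}, both instances satisfy Assumptions~\ref{ass:f} and \ref{ass:g} and $\zeta^2\le L\Delta$, and
\begin{equation}\label{eq:large}
\|\nabla f(x)\|\ge6\eps\qquad\text{whenever }|y_N(x/\chi)|<1 .
\end{equation}

\subsection{Propagation of information}

Assign each agent a \emph{level}, initially $0$. When agent $i$, at level $k$, makes a query with sample $\xi$, its level becomes the number $k'$ defined before \eqref{eq:local}. If $\kappa^t=1$, the communication in iteration $t$ then replaces each level by the largest level among the agent and its neighbors. If $\kappa^t=0$, it leaves the levels unchanged. Let $k_i$ be the level of agent $i$ after iteration $T$. The levels depend only on the samples and on the $\kappa^t$. They do not depend on the algorithm or on the $u_j$.

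\begin{lemma}\label{lem:level}
Suppose $d_0\ge4\cdot240^2\,nN(T+1)$ and $\Pr(k_i=N)\le\frac12$ for every $i$. Then for every algorithm with $T$ iterations, there are unit vectors $u_1,\dots,u_N$ for which $\E\sqrt{\Err(X^{\rm out})}>\eps$.
\end{lemma}

\begin{proof}
Draw the $u_j$ independently and uniformly from the unit sphere. Condition on the samples, the $\kappa^t$ and the seed of the algorithm, so that all levels are fixed. Consider an auxiliary run in which a query made at level $k$ is answered with $H_i(y_{\le k'},\xi)$ in place of $H_i(y,\xi)$. The answer depends only on the query point and on $u_1,\dots,u_{k'}$. When $\kappa^t=0$, all messages are zero. By induction over the steps of the auxiliary run, everything that an agent at level $k$ has seen is a function of $u_1,\dots,u_k$.

Let $x$ be a query or an output chosen at level $k$ in this run, and let $l>k$. Then $u_l$ is independent of $x$. Since $\|w_l\|/\psi_l\le60$, we get $\E\,y_l(x/\chi)^2\le60^2/d_0$, and hence
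\[
\Pr\big(|y_l(x/\chi)|\ge\tfrac14\big)\le240^2/d_0 .
\]
There are $n(T+1)$ queries and outputs. By a union bound, with probability at least $\frac34$, each of them satisfies $y(x/\chi)\in O_k$ for its own level $k$. On this event, \eqref{eq:local} and the openness of $O_k$ show that every auxiliary answer equals the true stochastic gradient. So the true run coincides with the auxiliary run.

Now remove the conditioning. For each $i$, this event and the event $k_i<N$ hold together with probability at least $\frac14$. Thus \eqref{eq:large} gives $\E\|\nabla f(x_i^{\rm out})\|\ge\frac32\eps$. For every $X$,
\[
\frac1n\sum_i\|\nabla f(x_i)\|\le\|\nabla f(\bar x)\|+\frac L{\sqrt n}\|X_\perp\|\le\sqrt{2\Err(X)} .
\]
Hence $\E\sqrt{\Err(X^{\rm out})}\ge3\eps/(2\sqrt2)>\eps$ on average over the $u_j$, and therefore for some choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
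Take $c\le1$ and $d_0=\lceil4\cdot240^2nN(T^\star+1)\rceil$. By Lemma~\ref{lem:level}, it suffices to show that in one of the two instances, $\Pr(k_i=N)\le\frac12$ for all $i$.

Suppose $k_i=N$, and put $i_{N+1}=i$ and $t_{N+1}=T+1$. Trace the level of agent $i$ backwards in time. This gives iterations $1\le t_1<\dots<t_N\le T$ and agents $i_1,\dots,i_N$ such that the query of $i_j$ in iteration $t_j$ raises its level from $j-1$ to $j$, and
\begin{equation}\label{eq:chain}
\operatorname{dist}(i_j,i_{j+1})\le\sum_{t_j\le t<t_{j+1}}\kappa^t\qquad(j=1,\dots,N).
\end{equation}

\emph{Instance I.} The agents $i_1,\dots,i_N$ alternate between $S_1$ and $S_0$, so $\sum_{t\le T}\kappa^t\ge(N-1)c_1\ell\ge c_1N\ell/2$. By Markov's inequality, $\Pr(k_i=N)\le\frac12$ whenever
\begin{equation}\label{eq:T1}
T\le\frac{c_1N\ell}{4\omega}.
\end{equation}

\emph{Instance II.} Condition on the $\kappa^t$. There are at most $(eT/N)^N$ choices of $t_1,\dots,t_N$. For each choice, select $i_N,\dots,i_1$ in this order, starting from the fixed agent $i$. By Lemma~\ref{lem:graph}(a), the number of sequences that satisfy \eqref{eq:chain} is at most
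\[
\min\Big\{n^N,\ (C_1\ell)^N\exp\Big(\frac{C_1}\ell\sum_{t\le T}\kappa^t\Big)\Big\}.
\]
For each sequence, the $N$ samples involved all equal $1$ with probability $p^N$. Since $\ell\ge1$,
\[
\E\exp\Big(\frac{C_1}\ell\sum_{t\le T}\kappa^t\Big)\le\exp\big(\omega T(e^{C_1/\ell}-1)\big)\le\exp\big(e^{C_1}\omega T/\ell\big).
\]
With $z=\omega T/(N\ell)$, the union bound gives
\[
\Pr(k_i=N)^{1/N}\le\min\Big\{\frac{epnT}N,\ eC_1\frac{p\ell^2}\omega\,z\exp(e^{C_1}z)\Big\}.
\]
Let $\sigma>0$, so that $p\le(30C_2\eps)^2/\sigma^2$. The first entry is at most $\frac12$ whenever
\begin{equation}\label{eq:T2}
T\le\frac1{2e(30C_2)^2}\cdot\frac{N\sigma^2}{n\eps^2}.
\end{equation}
Put $\varrho=\omega\sigma^2/(\ell^2\eps^2)=\Lambda-2$. The second entry is at most $C_3e^{C_3z}/\varrho$ for a universal constant $C_3\ge1$. It is therefore at most $\frac12$ whenever
\begin{equation}\label{eq:T3}
\varrho\ge4C_3^2\qquad\text{and}\qquad T\le\frac{N\ell\ln\varrho}{2C_3\,\omega}.
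\end{equation}

The threshold in \eqref{eq:T2} is of the order of the first term of $T^\star$, and that term vanishes if $\sigma=0$. If $\varrho\ge4C_3^2$, then $\ln\Lambda\le2\ln\varrho$, and the threshold in \eqref{eq:T3} is of the order of the second term. Otherwise $\ln\Lambda=O(1)$, and the threshold in \eqref{eq:T1} is of the order of the second term. So for a small universal $c$, every $T\le cT^\star$ satisfies one of \eqref{eq:T1}--\eqref{eq:T3}.
\end{proof}

\section{More Detailed Comparisons}\label{app:comp}

\textbf{DAMSCo and DaSHCo.} For compressed messages, the theorems of \citet{liu2025} require a consensus stepsize $\gamma'\le(1-\hat\rho^2)/(60\eta)$, where $\hat\rho=\|\gamma'W+(1-\gamma')I-J\|_2$. Since $\hat\rho\ge1-2\gamma'$, we have $1-\hat\rho^2\le4\gamma'$, so the condition forces $\eta\le1/15$. They also require $\gamma'\le\alpha/\eta$, which makes $\hat\rho$ depend on $T$. For this reason Table~\ref{tab} lists only the power of $n$ in their thresholds. Theorem~\ref{thm:upper} holds for every $\eta<1$ and is stated in terms of $\rho$ itself. It also allows any fixed $\beta_2$, whereas their rate for DAMSCo takes $\beta_2\ge T/(T+1)$.

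\textbf{MoTEF and CED-EF.} The iteration bound of MoTEF is of order
\[
L\Delta\Big(\frac{\sigma^2}{n\eps^4}+\frac{\sigma}{\omega(1-\rho)^{5/2}\eps^3}+\frac1{\omega(1-\rho)^3\eps^2}\Big).
\]
The bound of CED-EF contains terms of order $\sigma\omega^{-1}(1-\rho)^{-1}\eps^{-3}$ and $\omega^{-1}(1-\rho)^{-2}\eps^{-2}$. In $T^\star$, the factor $\sigma/\eps$ of the middle term is replaced by a logarithm, and the power of $1/(1-\rho)$ falls to $1/2$. Both earlier methods have the practical advantage of updating the model after every sample.

\textbf{Ascent-gossip.} One would expect a combination of Ascent-gossip and DeTAG to give the polynomial factors of $T^\star$. The guarantee of \citet{yang2026} would then contribute the factor $\ln\frac{2}{1-\rho}$, multiplied by the logarithm of the required mixing accuracy. Lemma~\ref{lem:lyap} removes the first factor. Theorem~\ref{thm:mix}(ii) reduces the second to $\ln\Lambda$, and Theorem~\ref{thm:lower} shows that it cannot be reduced further.

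\end{document}
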